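# A SHORT PATHWISE PROOF OF THE ARROW-MANGASARIAN CONDITIONS FOR CONTROLLED SEMIMARTINGALES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Framstad's sufficient maximum principle for semimartingales whose clock $A$ is continuous. A chord inequality and the product rule bound the gain from any deviation, path by path, by a stochastic integral. Optimality follows if this integral converges and has nonpositive mean. The original proof takes the mean to be zero. We show that this does not follow from the printed hypotheses, and that the theorem is false without some such condition. For nonsmooth Hamiltonians or binding state-dependent control constraints, the adjoint equation is taken with a supergradient of the maximized Hamiltonian.

**Key words:** Optimal control, semimartingales, Arrow's condition, pathwise verification.

**MSC (2020):** 93E20, 49K45, 60G48, 60H10.

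## 0 Introduction

This paper gives a shorter proof of the verification theorem of Framstad [7, Theorem 1]. That theorem says that a control which maximizes the Hamiltonian is optimal when the terminal reward and the maximized Hamiltonian are concave in the state.

The deterministic result is due to Mangasarian [11], Arrow [1], and Seierstad and Sydsæter [16]. Stochastic versions include Bismut [4], Framstad, Øksendal and Sulem [8], Donnelly [6], Øksendal and Sulem [13] and, recently, Ye and Shi [18]. The established proof under Arrow's condition has two halves. The first splits the difference of the criteria into several expectations, expands them separately and cancels terms. The second obtains a supergradient of the maximized Hamiltonian from a separation theorem, and then identifies it with $\partial H/\partial x$ by a first-order argument. For the second half, [7] refers to [17, p. 108].

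Here the second half becomes one chord inequality, which uses only the definitions of concavity and of the derivative. The first half becomes one pathwise identity, and the only expectation is taken in the last line.

The ingredients have precedents. The product rule is used in the stochastic proofs cited above. The chord inequality is the elementary approach to the Benveniste–Scheinkman lemma [3] found in Milgrom and Segal [12, Corollary 3]; Oyama [14] points out that it avoids separation. Comparing payoffs after subtracting a martingale goes back to Davis and Burstein [5] and Rogers [15], and has a deterministic forerunner in Leitmann and Stalford [10]. Bank and de Feo [2] use a condition of nonpositive mean like the one below.

Read literally, the theorem of [7] is false, so we do not prove that literal statement. Its proof relies on three things which we state as assumptions.

1. The stochastic integrals in the product rule converge and have mean zero. We need only a nonpositive mean. In [7] the zero mean is said to follow from two $L^2$ conditions, but it does not. Other papers, such as [6], impose integrability on the products themselves.
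2. If $\partial H/\partial x$ is not an ordinary gradient, or a state-dependent control constraint binds, then it stands for a supergradient of the *maximized* Hamiltonian.
3. The increasing process $A$ is continuous.

Nothing else is added, and none of the three can simply be dropped.

Section 1 contains the theorem and its complete proof. Section 2 gives a criterion for the first assumption and some extensions. Section 3 gives counterexamples for the three assumptions. Neither of the last two sections is needed for the proof.

## 1 The main result

We work on $[0,T]$, with a filtration satisfying the usual conditions. Let $A$ be a continuous adapted nondecreasing process with $A(0)=0$. Let $Z$ be a continuous local martingale in $\mathbf R^n$, and $M$ an integer-valued random measure with mark space $\Xi$ and compensator $\Pi$, such that

$$d[Z_i,Z_j]=\beta_{ij}\,dA,\qquad \Pi(dt,dz)=\lambda(dz)\,dA(t). \tag{1}$$

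Put $\tilde M=M-\Pi$ and fix a truncation function $\chi:\Xi\to\{0,1\}$. Integration against $\bar M=M-\chi\Pi$ means

$$\int\psi\,d\bar M=\int\chi\psi\,d\tilde M+\int(1-\chi)\psi\,dM,$$

the last term being an absolutely convergent sum. The state $X\in\mathbf R^d$ starts from a fixed point and satisfies

$$dX=b(t,X,u)\,dA+\sum_i\sigma_i(t,X,u)\,dZ_i+\int\eta(t,X(t^-),u,z)\,\bar M(dt,dz). \tag{2}$$

The aim is to maximize

$$J(u)=\mathbb E\,\Phi(u),\qquad \Phi(u)=\int_0^Tf(t,X,u)\,dA+g(X(T)). \tag{3}$$

A control $u$ is a predictable process with values in a set $U$, which may depend on $(t,x)$. It is *admissible* if (2) has a unique strong solution, $\mathbb E[\int_0^Tf^-dA+g^-(X(T))]<\infty$, and

$$\mathbb E\int_0^T\Big\{\sum_{i,j}\beta_{ij}\,\sigma_i\cdot\sigma_j+\int\chi|\eta|^2\,d\lambda\Big\}\,dA<\infty. \tag{4}$$

Fix an admissible pair $(u^*,X^*)$. An *adjoint triple* $(p,q,r)$, with $q$ and $r$ predictable, is a solution of

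$$dp=-a\,dA+\sum_iq_i\,dZ_i+\int r(t,z)\,\bar M(dt,dz),\qquad p(T)=\nabla g(X^*(T)), \tag{5}$$

such that (4) holds with $(q,r)$ in place of $(\sigma,\eta)$. Here $\nabla g$ may be any supergradient, and $a$ stands for $\partial H/\partial x$. Suppressing $t$, $\omega$ and the adjoint variables, the *Hamiltonian* and the *maximized Hamiltonian* are

$$H(x,v)=f+p\cdot b+\sum_{i,j}\beta_{ij}\,q_i\cdot\sigma_j+\int\big[r\cdot\eta+(1-\chi)(p\cdot\eta+r\cdot x)\big]\,d\lambda,\qquad \hat H(x)=\sup_{v\in U}H(x,v). \tag{6}$$

The coefficients are evaluated at $(t,x,v)$, and the integral is assumed to converge. The precise meaning of $a=\partial H/\partial x$ is that, almost surely for $dA$-almost every $t$, one of the following holds.

- **(G)** $a(t)$ is the gradient of $H(\cdot,u^*(t))$ at $X^*(t)$. If $U$ depends on $x$, then $u^*(t)\in U(t,x)$ for all $x$ near $X^*(t)$.
- **(S)** $a(t)$ is a supergradient of $\hat H$ at $X^*(t)$.

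Given another admissible pair $(u,X)$, put $D=X-X^*$. For any function $\varphi$ of state and control, write $\delta\varphi=\varphi(X,u)-\varphi(X^*,u^*)$. In stochastic integrals we use the left limits of $p$, $X$ and $X^*$. In $dA$-integrals this makes no difference, because $A$ is continuous. Set

$$\ell=p\cdot\delta\eta+r\cdot D,\qquad k=r\cdot\delta\eta+(1-\chi)\ell,$$

so that $\int k\,d\lambda$ is the jump term of $\delta H$. The stochastic integrals of the product rule add up to

$$N(t)=\sum_i\int_0^t(p\cdot\delta\sigma_i+D\cdot q_i)\,dZ_i+\int_0^t\!\!\int\chi\ell\,d\tilde M+\int_0^t\!\!\int k\,d\tilde M. \tag{7}$$

The first two terms are local martingales, since the left limits of $p$ and $D$ are locally bounded. The third is a local martingale, equal to $\iint k\,dM-\iint k\,d\lambda\,dA$, provided that it converges in the sense that

$$\int_0^T\!\!\int|k|\,d\lambda\,dA<\infty\quad\text{a.s.} \tag{8}$$

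(see [9, II.1.28]). We say that $u$ satisfies the *mean condition* if (8) holds and $\mathbb E\,N(T)\le0$. Formula (13) of [7] is obtained by taking for granted that $N$ is defined and that $\mathbb E\,N(T)=0$.

**THEOREM 1.**

*Let $(u^*,X^*)$ be an admissible pair with an adjoint triple $(p,q,r)$, and let $g$ be concave. Suppose that, almost surely for $dA$-almost every $t$, the function $\hat H$ is finite and concave and*

$$\hat H(X^*(t))=H(X^*(t),u^*(t)). \tag{9}$$

*a) If $u$ is admissible, (8) holds, and $J(u)$ and $J(u^*)$ are finite, then*

$$\Phi(u)-\Phi(u^*)\le N(T)\quad\text{a.s.} \tag{10}$$

*b) If every admissible $u\ne u^*$ has $J(u)<\infty$ and satisfies the mean condition, then $(u^*,X^*)$ is optimal.*

*Proof.* Fix $(t,\omega)$. In case (G), extend the segment from $X$ to $X^*$ a little beyond $X^*$, to the point $X^*-\varepsilon D$. Then

$$\delta H\le\hat H(X)-\hat H(X^*)\le\frac{\hat H(X^*)-\hat H(X^*-\varepsilon D)}{\varepsilon}\le\frac{H(X^*,u^*)-H(X^*-\varepsilon D,u^*)}{\varepsilon}\xrightarrow[\varepsilon\downarrow0]{}a\cdot D. \tag{11}$$

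The middle inequality is concavity along this segment. The outer two are $H\le\hat H$ together with (9). In case (S), the second member of (11) is at most $a\cdot D$ by definition. So $\delta H\le a\cdot D$ in both cases.

The product rule $d(p\cdot D)=p_-\cdot dD+D_-\cdot dp+d[p,D]$ gives

$$d(p\cdot D)=\Big(p\cdot\delta b+\sum_{i,j}\beta_{ij}\,q_i\cdot\delta\sigma_j-a\cdot D\Big)dA+\sum_i(p\cdot\delta\sigma_i+D\cdot q_i)\,dZ_i+\int\ell\,d\bar M+\int r\cdot\delta\eta\,dM.$$

The last two terms equal $\int\chi\ell\,d\tilde M+\int k\,dM$. Writing $dM=d\tilde M+d\lambda\,dA$ in the latter integral, we read off from (6) and (7) that

$$\delta f\,dA+d(p\cdot D)=(\delta H-a\cdot D)\,dA+dN.$$

The $dA$-term on the right is nonpositive and $D(0)=0$. Hence

$$\int_0^t\delta f\,dA+p(t)\cdot D(t)\le N(t),\qquad 0\le t\le T. \tag{12}$$

Concavity of $g$ gives $g(X(T))-g(X^*(T))\le p(T)\cdot D(T)$, so (12) at $t=T$ yields (10). Part b) is trivial if $J(u^*)=\infty$, and otherwise follows by taking the expectation of (10). $\square$

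## 2 Ramifications

### 2.1 Checking the mean condition

The proof above did not use the $L^2$ conditions (4). They do imply the mean condition once $p\cdot D$ has an integrable bound. Localization is used for a similar purpose in [13, Theorem 2.1].

**THEOREM 2.**

*Let $(u^*,X^*)$, $(p,q,r)$ and $g$ be as in Theorem 1, and let $u$ be admissible with $J(u)$ and $J(u^*)$ finite. If*

$$\Gamma=\sup_{t\le T}|p(t)\cdot D(t)|$$

*is integrable, then $u$ satisfies the mean condition. This holds in particular if $\sup_t|p|$, $\sup_t|X|$ and $\sup_t|X^*|$ belong to $L^2$.*

*Proof.* We first check (8). On $\{\chi=1\}$ we have $k=r\cdot\delta\eta$, which is integrable by (4) and the Cauchy–Schwarz inequality. On $\{\chi=0\}$, the value of $k$ at an atom of $M$ is the jump of $p\cdot D$. The increasing process $\iint(1-\chi)|k|\,dM$ is finite, because the large jumps of $p$ and $D$ are absolutely summable, and its jumps are at most $2\Gamma$. It is therefore locally integrable, so its compensator is finite. This proves (8).

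By (12), the local martingale $N$ is bounded below by the integrable variable $-\Gamma-\int_0^T|\delta f|\,dA$. Fatou's lemma along a localizing sequence gives $\mathbb E\,N(T)\le0$. $\square$

When (8) is already known, the last step needs only $\mathbb E\sup_t\,(p\cdot D)^-<\infty$.

### 2.2 Random data

Inequality (11) is proved for fixed $(t,\omega)$, and the product rule is applied only to $p\cdot D$. Theorem 1 therefore holds with the same proof for predictable random coefficients and an $\mathcal F_T$-measurable random concave function $g$.

### 2.3 Catching up and overtaking

The terminal condition in (5) plays no part in (12). Let $\tau$ be a stopping time and put $J_\tau(u)=\mathbb E\int_0^\tau f\,dA$. Suppose that $J_\tau(u)$ and $J_\tau(u^*)$ are finite and that the mean condition holds on $[0,\tau]$. Then (12) gives

$$J_\tau(u)-J_\tau(u^*)\le\mathbb E\big[p(\tau)\cdot(X^*(\tau)-X(\tau))\big].$$

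This is the estimate behind the infinite-horizon criteria in [7, Theorem 2].

### 2.4 Jumps of $A$

In [7], $M$ has no fixed jump times. We read this as saying that $\Pi$ has no atoms in time, which forces $A$ to be continuous unless $\lambda=0$.

If $\lambda=0$ and $A$ jumps, Theorem 1 remains true provided that $H$ is evaluated at $p(t^-)$ and at the states $X(t)$, $X^*(t)$. Indeed $\Delta p=-a\,\Delta A$, so the jumps of $[p,D]$ turn the term $-a\cdot D_-\,dA$ of the product rule into $-a\cdot D\,dA$. The rest of the proof is unchanged.

## 3 Examples concerning the hypotheses

In all the examples $d=1$, $X(0)=0$ and $M=0$.

### 3.1 The mean condition

This example satisfies every printed hypothesis of [7, Theorem 1], but not its conclusion. It is a form of the doubling strategy.

Let $T=1$ and $t_j=1-2^{-j}$ for $j\ge0$. Choose a positive $C^1$ function $c$ on $[0,1)$ with

$$c(t_j)=1,\qquad\int_{t_j}^{t_{j+1}}c^2\,dt=1.$$

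For instance, add a suitable bump to the constant $1$ on each interval. Let $W$ be a Brownian motion and put $Y(t)=\int_0^tc\,dW$. Then $Y(t_j)$ is a random walk with standard normal steps. The first time $\tau$ among the $t_j$ at which $Y(t_j)\ge1$ therefore satisfies $\tau<1$ almost surely.

Put $A(t)=t\wedge\tau$ and $Z(t)=W(t\wedge\tau)$, so that $\beta=1$. Let $\alpha=-c'/c$ on $[0,1)$ and $\alpha(1)=0$. Consider

$$dX=\alpha(t)X\,dA+u\,dZ,\qquad U=[0,1],\qquad f=0,\qquad g(x)=1-e^{-x}.$$

Every control satisfies (4), and $J\le1$. The unique solution is given by

$$c(t\wedge\tau)X(t)=\int_0^{t\wedge\tau}cu\,dW.$$

The Hamiltonian is $H=p\alpha x+qv$. For $u^*=0$ we have $X^*=0$. The pair $p(t)=c(t\wedge\tau)$, $q=0$ solves (5), since $dp=-\alpha p\,dA$ and $p(1)=1=g'(0)$. The function $\hat H(x)=p\alpha x$ is linear, and (9) holds.

Nevertheless, the admissible control $u\equiv1$ gives $X(1)=Y(\tau)\ge1$, so

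$$J(u)\ge1-e^{-1}>0=J(u^*).$$

The mean condition fails because $N(1)=Y(\tau)\ge1$.

### 3.2 The meaning of $\partial H/\partial x$

Take $T=2$, $A(t)=t$ and no noise. Let $U=\mathbf R\times[-1,1]$, $b=v_2$, $f=-|x-v_1|$ and $g(x)=x$. Then $\hat H=|p|$ is constant in $x$.

Put $u_1^*=X^*$ and $u_2^*=\operatorname{sign}(t-1)$. The number $a=-1$ is a supergradient of $H(\cdot,u^*)$ at $X^*$. It gives $p(t)=t-1$, for which (9) holds. But $J(u^*)=0$, whereas $u=(t,1)$ earns $2$. So (S) cannot be stated with $H(\cdot,u^*)$ in place of $\hat H$.

The same computation applies to $f=v_1-x$ and $U(x)=\{x\}\times[-1,1]$, where $a=-1$ is a true gradient. So the proviso on $U$ in (G) is needed too.

### 3.3 A discontinuous clock

Take $T=1$, $A=1_{\{t\ge1\}}$ and no noise. Let $U=\mathbf R$, $b=v$, $f=x-\frac12x^2-\frac12v^2$ and $g=0$. Evaluate $H$ at $X(t)$ and $p(t)$, as in the statement in [7].

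Then $u^*=p=1_{\{t<1\}}$ and $X^*=0$ satisfy (5) and (9), and $\hat H$ is concave. Yet $J(u^*)=0$, while $u\equiv\frac12$ earns $\frac14$. Thus the left limit $p(t^-)$ in Section 2.4 cannot be replaced by $p(t)$.
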